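# A short proof of the uniform rate for kernel derivative estimators of stationary ergodic processes under a projective condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit Theorem 1 of Bouzebda, Chaouch and Didi Biha (2022), an almost sure uniform rate for kernel estimators of the derivatives of a density or of a density-weighted regression function. As printed, the theorem is false. Counterexamples show that its exponent, its dependence condition and, for very small bandwidths, its moment condition must be changed. We give a short proof of a corrected theorem, with rate $(\log n/(nh_n^{1+2|s|/p}))^{1/2}$ on compact sets. We assume a compactly supported kernel with a Hölder derivative, a locally bounded marginal density, and conditional densities that satisfy Hannan's condition. The conditional mean of the response must depend only on the current covariate, and its conditional moments must be matched to the bandwidth. The proof applies the inequality $1+y\le e^y$ to two supermartingales and needs no smoothness of the densities or of the regression function.

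**Keywords** Kernel estimation · Function derivative · Ergodic processes · Hannan's condition · Exponential supermartingale

## 1 Introduction

Uniform rates for kernel estimators are well understood for independent data (Giné and Guillou 2002; Einmahl and Mason 2005) and for mixing data (Hansen 2008). Without mixing, one may impose conditions on the density of an observation given its past, following Wu (2003) and Wu et al. (2010). Bouzebda, Chaouch and Didi Biha (2022), cited below as BCD, take this approach for the derivative estimator $D^sr_n$ recalled in Sect. 2. Their Theorem 1 asserts that

$$
\sup_{x\in J}\left|D^sr_n(\psi;x)-\mathbb E D^sr_n(\psi;x)\right|=O_{a.s.}\left(\sqrt{\frac{\log n}{nh_n^{1+|s|/p}}}\right).\tag{1}
$$

This statement is false under its printed hypotheses, so what we prove is a corrected version. There are three corrections, and Sect. 4 gives a counterexample for each.

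- The exponent must be $1+2|s|/p$. For $s=0$ the rate is unchanged.
- The projections of the conditional densities are assumed to be summable. BCD assume only that the projections of their derivatives are square summable.
- When $s=0$ and $nh_n$ is not bounded below by a power of $n$, we require an exponential moment of the response.

Section 3.1 also makes explicit a few conditions that BCD use without listing them in their theorem.

The earlier proofs in this framework split the error into a martingale and a predictable part. The martingale is treated by an inequality of Bernstein type, which BCD prepare by expanding all conditional moments. The predictable part is bounded through the supremum of $H_n=\sum_{i\le n}(f_i-f)$, where the $f_i$ are the conditional densities and $f$ is the marginal density. This supremum is the difficulty.

BCD bound $H_n$ in mean square at each point and then use that bound as if it held uniformly along each path. A valid route in dimension one uses a Sobolev inequality and a further dependence condition on $f_i'$; see Wu (2003) and Liu and Wu (2010, Lemmas 4.1 and 4.4). It gives a bound in mean square, and an almost sure bound takes a further argument. One could also appeal to the law of the iterated logarithm of Cuny (2015, Theorem 2.10) in a Hilbert space, which is a substantial theorem in itself.

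We never estimate the supremum of $H_n$. Lemma 2 shows that $\int\phi H_n$ satisfies a Gaussian-type exponential bound with a random variance factor $\int\phi^2\cdot\sum_{i\le n}Z_i$. Here $(Z_i)$ is one stationary integrable sequence that does not depend on $\phi$. A single use of the ergodic theorem therefore serves all locations and bandwidths. A suitable choice of $\phi$ absorbs the conditional variance of the martingale as well. We thus need no Bernstein, Sobolev or maximal inequality, no dyadic blocking, and no estimate of a truncation bias.

The individual devices are known. The projective condition is Hannan's (1973), and the weighted Cauchy–Schwarz inequality over projections goes back to McLeish (1975). The supermartingale containing both quadratic variations appears in Bercu and Touati (2008, Lemma B.1) and Delyon (2009). Clipping a variable inside the exponential is in the spirit of Catoni (2012). Our contribution is their combination, and we prove everything that we use from them.

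Section 2 fixes the notation. Section 3 states the assumptions and the theorems, Sect. 4 gives the counterexamples, and Sect. 5 concludes. The proofs of the theorems are in Sect. 6.

## 2 Problem formulation and estimation

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be a strictly stationary ergodic process in $\mathbb R^p\times\mathbb R^q$, realized on its canonical space. Put

$$
\mathcal G_i=\sigma\big((X_j,Y_j):j\le i\big),\qquad \mathcal G_{-\infty}=\bigcap_i\mathcal G_i,\qquad \mathcal S_{i-1}=\mathcal G_{i-1}\vee\sigma(X_i).
$$

Write $\mathbb E_j=\mathbb E(\,\cdot\mid\mathcal G_j)$ and $\mathcal P_j=\mathbb E_j-\mathbb E_{j-1}$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb P)$.

Let $f$ be the density of $X_0$, and let $f_i$ be the conditional density of $X_i$ given $\mathcal G_{i-1}$. We take versions of $f_i(u)$ and $\mathbb E_jf_i(u)$ that are jointly measurable and compatible with the shift. Fix a compact box $J\subset\mathbb R^p$ and a compact neighbourhood $U$ of $J$, with volume $|U|$.

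### 2.1 Kernel-type estimation

For a measurable $\psi:\mathbb R^q\to\mathbb R$, set $m(x)=\mathbb E(\psi(Y_0)\mid X_0=x)$ and $r(\psi;x)=m(x)f(x)$. Let $s$ be a multi-index of order $|s|$, and let $D^s$ be the corresponding partial derivative. The estimator of $D^sr(\psi;x)$ is

$$
D^sr_n(\psi;x)=\frac1{nh_n^{1+|s|/p}}\sum_{i=1}^n\psi(Y_i)\,(D^sK)\left(\frac{x-X_i}{h_n^{1/p}}\right).
$$

The choice $\psi\equiv1$ gives the estimator of $D^sf$.

## 3 Assumptions and asymptotic properties

We use the following conditions.

**(A.1)** $K$ is compactly supported and of class $C^{|s|}$, and $D^sK$ is Hölder continuous of some order $\gamma\in(0,1]$.

**(A.2)** The conditional densities $f_i$ exist, and $f$ is bounded on $U$.

**(A.3)** $X_0$ is independent of $\mathcal G_{-\infty}$, and
$$
\Theta:=\sup_{u\in U}\sum_{k\ge1}\|\mathcal P_0f_k(u)\|<\infty .
$$

**(A.4)** $\mathbb E(\psi(Y_i)\mid\mathcal S_{i-1})=m(X_i)$ on $\{X_i\in U\}$.

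**(A.5)** $h_n\to0$, and one of the following holds for some constant $B$.

- (a) For some $\nu>2$, $\mathbb E(|\psi(Y_i)|^\nu\mid\mathcal S_{i-1})\le B$ on $\{X_i\in U\}$, and $n^{1-2/\nu}h_n/\log n\to\infty$.
- (b) For some $a>0$, $\mathbb E(e^{a|\psi(Y_i)|}\mid\mathcal S_{i-1})\le B$ on $\{X_i\in U\}$, and $nh_n/\log n\to\infty$.

By (A.5), we may and do take $m$ bounded on $U$.

### 3.1 Comments on the conditions

In our notation, the hypotheses of Theorem 1 of BCD are as follows.

- (K.i), (K.ii), (K.1): $K$ is a symmetric compactly supported probability density with bounded Hölder derivatives.
- (C.1), (C.4): $f_i$ is smooth, with deterministic bounds on $D^sf_i$ and on some further derivatives.
- (C.5): $\sup_u\sum_{k\ge1}\|\mathcal P_0D^sf_k(u)\|^2<\infty$.
- (R.1): for every $k\ge1$, $\mathbb E(|\psi(Y_i)|^k\mid\mathcal S_{i-1})$ is a continuous function of $X_i$ alone, and $m$ is Hölder continuous.
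- (H)(ii): $h_n\to0$ and $nh_n^{1+|s|/p}/\log n\to\infty$.

Condition (A.3) replaces (C.5). By stationarity and orthogonality, the series in (C.5) is at most $\|D^sf_0(u)\|^2$, so (C.5) holds whenever $|D^sf_0|$ is bounded by a constant. It therefore cannot control the dependence. Example 2 shows that both the square and the derivative are at fault.

Condition (A.5) adds nothing to the hypotheses of BCD when $s\ne0$. Indeed, (H)(ii) then gives $nh_n\ge n^{|s|/(p+|s|)}$ for large $n$, and (R.1) gives (a) for large $\nu$. For $s=0$, the same argument works if $nh_n\ge n^\varepsilon$ for some $\varepsilon>0$. Alternative (b) covers the whole range (H)(ii), and it applies in particular to every bounded $\psi$.

The other differences are conditions that the argument of BCD uses tacitly.

- They index the process by $i\ge1$, but treat $(f_i)$ as stationary. This requires the two-sided filtration.
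- Their Lemma 2 expands $f_i-f$ in its projections. This requires the first part of (A.3), which is automatic for causal functions of independent innovations.
- Their (R.1)(i) is printed for $|\psi|$, but is applied to $\psi$, as in (A.4).
- Their proof invokes the continuity of $f$, through their condition (C.3). We keep only local boundedness.

We do not use the smoothness and the bounds in (C.1) and (C.4), the continuity of $m$, or the symmetry and positivity of $K$.

### 3.2 Almost sure uniform consistency rates

**Theorem 1** *Under (A.1)–(A.5), there is a constant $C$ such that, almost surely, for all large $n$,*

$$
\sup_{x\in J}\left|D^sr_n(\psi;x)-\mathbb ED^sr_n(\psi;x)\right|\le C\sqrt{\frac{\log n}{nh_n^{1+2|s|/p}}}.\tag{2}
$$

Adding the bias gives a corrected form of Theorem 2 of BCD.

**Theorem 2** *Assume (A.1)–(A.5), and let $\ell\ge1$ be an integer. Suppose that $\int K=1$, that $\int v^\alpha K(v)\,dv=0$ for $1\le|\alpha|<\ell$, and that $r(\psi;\cdot)$ is of class $C^{|s|+\ell}$ near $J$. Then*

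$$
\sup_{x\in J}\left|D^sr_n(\psi;x)-D^sr(\psi;x)\right|=O_{a.s.}\left(\sqrt{\frac{\log n}{nh_n^{1+2|s|/p}}}\right)+O\big(h_n^{\ell/p}\big).
$$

## 4 Counterexamples to the printed statement

This section is not used in the proofs. Take $p=1$ and $J=[-1,1]$. Let $K$ be a smooth symmetric compactly supported density with $K(0)>0$, and let $g$ be the standard normal density. Each example satisfies all the hypotheses of BCD listed in Sect. 3.1.

**Example 1 (the exponent).** Let all the $X_i$ and $Y_i$ be independent standard normal variables. Take $\psi\equiv1$, $s=1$ and $h_n=n^{-1/4}$. By Lindeberg's theorem,

$$
\sqrt{nh_n^3}\,\big(Dr_n(1;0)-\mathbb EDr_n(1;0)\big)\ \Longrightarrow\ N\Big(0,\ g(0)\int (K')^2\Big).
$$

If (1) held, the left side would be $O_{a.s.}(\sqrt{h_n\log n})$ and would tend to zero. So (1) fails, and the power of $h_n$ in (2) cannot be improved. The same conflict exists between Theorems 1 and 3 of BCD.

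**Example 2 (the dependence condition).** For $l\ge1$, let $(\eta_i^l)_{i\in\mathbb Z}$ be a stationary Markov chain on $\{0,1\}$ that changes state with probability $1/N_l$, where $N_l=256^l$. Let the $\tau_i$ be i.i.d. with $\mathbb P(\tau_i=l)=2^{-l}$, and let the $\varepsilon_i,\varepsilon_i'$ be i.i.d. standard normal. All these sequences are independent. Define

$$
X_i=4^{\tau_i}\big(\eta_{i-1}^{\tau_i}+\varepsilon_i\big),\qquad Y_i=\Big(X_i+\varepsilon_i',\ \sum_l2^{-l}\eta_i^l\Big),\qquad \psi(y)=\sin y_1 .
$$

This process is a factor of a product of mixing processes, so it is ergodic. The pair $(X_i,Y_i)$ has a density, and (R.1) and (A.4) hold with $m(u)=e^{-1/2}\sin u$.

Put $\tilde\eta=\eta-\frac12$, $w=g(\cdot-1)-g$ and $w_l(u)=8^{-l}w(4^{-l}u)$. Almost surely $Y_{i-1}$ determines all the $\eta_{i-1}^l$, so

$$
f_i=f+\sum_lw_l\,\tilde\eta_{i-1}^l .
$$

Each derivative of $f_i$ is bounded by a constant, which gives (C.1) and (C.4). With $\rho_l=1-2/N_l$, we have $\mathbb E_{-N}f_0=f+\sum_lw_l\rho_l^{N-1}\tilde\eta^l_{-N}\to f$, so $X_0$ is independent of $\mathcal G_{-\infty}$. Moreover,

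$$
\mathcal P_0f_k'=\sum_lw_l'\,\rho_l^{k-1}\big(\tilde\eta_0^l-\rho_l\tilde\eta_{-1}^l\big),\qquad \|\tilde\eta_0^l-\rho_l\tilde\eta_{-1}^l\|\le N_l^{-1/2}.
$$

Hence $\sup_u\sum_k\|\mathcal P_0f_k'(u)\|\le C\sum_l32^{-l}N_l^{1/2}<\infty$. Thus (C.5) holds for $s=1$ even without its square. With the square, it holds at order zero too, by Sect. 3.1.

Take $s=1$ and $h_n=n^{-1/30}$. Conditioning the $i$th summand on $\mathcal G_{i-1}$ and integrating by parts, we obtain

$$
Dr_n(\psi;0)-\mathbb EDr_n(\psi;0)=M_n+\sum_lc_{l,n}\,\frac1n\sum_{i=0}^{n-1}\tilde\eta_i^l,\qquad c_{l,n}=\int K(v)\,(mw_l)'(-h_nv)\,dv .
$$

Here $M_n$ is a sum of martingale differences with $\mathbb EM_n^2\le C/(nh_n^3)=Cn^{-9/10}$. Also $8^lc_{l,n}\to m'(0)w(0)\neq0$, uniformly in $l$.

Now let $n=N_l$ with $l$ large. With probability $(1-1/n)^{n-1}\ge1/e$, the $l$th chain is constant on $\{0,\dots,n-1\}$. The $l$th term of the series then has modulus at least $c\,8^{-l}=c\,n^{-3/8}$, for a constant $c>0$. The sum of the other terms is symmetric and independent of this one. So the whole series has modulus at least $c\,n^{-3/8}$ with probability at least $1/(2e)$.

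Both $\|M_n\|$ and the right side of (2) are $o(n^{-3/8})$. Therefore even the corrected rate (2) fails, already in probability.

**Example 3 (the moment condition).** Use the variables of Example 1, with $\psi(y)=e^y$, $s=0$ and $h_n=(\log n)^2/n$. All moments of $\psi(Y_0)$ are finite. Since $\mathbb P(Y_0>\sqrt{\log n})=n^{-1/2+o(1)}$, the Borel–Cantelli lemma shows that almost surely, for all large $n$, some $i\le n$ has $X_i\in J$ and $Y_i>\sqrt{\log n}$. Evaluating $r_n$ at this $X_i$ gives

$$
\sup_{x\in J}r_n(\psi;x)\ge K(0)\,e^{\sqrt{\log n}}/(\log n)^2\to\infty ,
$$

whereas $\mathbb Er_n(\psi;\cdot)$ is uniformly bounded. So (1) and (2) both fail.

## 5 Concluding remarks

Under (A.1)–(A.5), the dependence enters the uniform rate only through one ergodic average, that of the sequence $(Z_i)$ below. This is why the argument is the same in every dimension and for every order of derivative. We have treated only the uniform rates of BCD, and make no claim about their limit laws or mean square error bounds under dependence.

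## 6 Mathematical developments

Besides elementary facts about integrals, we use only the Borel–Cantelli lemma, Birkhoff's ergodic theorem and the convergence of reverse martingales.

**Lemma 1** *For $j$ in a finite interval of integers, let $V_j$ be $\mathcal G_j$-measurable and let $C_j$ be $\mathcal G_{j-1}$-measurable. If $\mathbb E_{j-1}e^{V_j}\le1+C_j$ for each $j$, then $\mathbb E\exp\sum_j(V_j-C_j)\le1$.*

*Proof* We have $\mathbb E_{j-1}e^{V_j-C_j}\le(1+C_j)e^{-C_j}\le1$. Condition successively, starting from the last index. □

**Lemma 2** *Under (A.2) and (A.3), there is a stationary ergodic sequence $Z_i\ge0$ with $\mathbb EZ_0\le2\Theta^2|U|$ and the following property. For every $n$ and every bounded measurable $\phi$ vanishing outside $U$,*

$$
\mathbb E\exp\left\{\sum_{i=1}^n\int\phi\,(f_i-f)-\Big(\int\phi^2\Big)\sum_{i=1}^nZ_i\right\}\le1 .
$$

*Proof* Put $a_k(u)=\|\mathcal P_0f_k(u)\|$. With the convention $0/0=0$, define

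$$
W_{ij}=\Theta\int_U\frac{(\mathcal P_jf_i(u))^2}{a_{i-j}(u)}\,du\quad(j<i),\qquad Z_i=\sum_{j<i}\big(W_{ij}+\mathbb E_{j-1}W_{ij}\big).
$$

The $Z_i$ are the shifts of $Z_0$, and $\mathbb EZ_0=2\Theta\int_U\sum_ka_k\le2\Theta^2|U|$.

Let $S=\sum_{i=1}^n\int\phi\,(f_i-f)$, a bounded variable, and let $\Delta_j=\mathcal P_jS$. Since $f_i$ is $\mathcal G_{i-1}$-measurable,

$$
\Delta_j=\sum_{i\in I_j}\int\phi\,\mathcal P_jf_i,\qquad I_j=\{i:1\le i\le n,\ i>j\}.
$$

Apply the Cauchy–Schwarz inequality in $(i,u)$ with weights $a_{i-j}(u)$. These sum over $i$ to at most $\Theta$, so

$$
\Delta_j^2\le\Big(\int\phi^2\Big)\sum_{i\in I_j}W_{ij},\qquad\text{and hence}\qquad \sum_{j\le n}\big(\Delta_j^2+\mathbb E_{j-1}\Delta_j^2\big)\le\Big(\int\phi^2\Big)\sum_{i=1}^nZ_i .
$$

For every real $t$,

$$
e^{t-t^2}\le\frac1{1-t+t^2}\le1+t+t^2 ,
$$

by $1+y\le e^y$ and $(1-t+t^2)(1+t+t^2)=1+t^2+t^4$. Thus Lemma 1 applies to $V_j=\Delta_j-\Delta_j^2$ and $C_j=\mathbb E_{j-1}\Delta_j^2$ for $-N<j\le n$. It gives

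$$
\mathbb E\exp\left\{S-\mathbb E_{-N}S-\Big(\int\phi^2\Big)\sum_{i=1}^nZ_i\right\}\le1 .
$$

As $N\to\infty$, reverse martingale convergence and (A.3) give $\mathbb E_{-N}S=\sum_{i=1}^n\big(\mathbb E_{-N}\phi(X_i)-\mathbb E\phi(X_i)\big)\to0$ almost surely. Fatou's lemma completes the proof. □

### 6.1 Proof of Theorem 1

Write $h=h_n$ and

$$
b=h^{1/p},\qquad \lambda=\sqrt{\frac{\log n}{nh}},\qquad L_x(u)=(D^sK)\Big(\frac{x-u}b\Big),\qquad T_n(x)=\sum_{i=1}^n\psi(Y_i)L_x(X_i).
$$

We must show that $\sup_J|T_n-\mathbb ET_n|\le C\sqrt{nh\log n}$. Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$, $x$ or the sample path. We have $\lambda\to0$ and $nh\ge1$. For $x\in J$, the function $L_x$ vanishes outside $U$, and $|L_x|\le C$ and $\int L_x^2\le Ch$.

*Step 1: one point.* Put $\zeta_i(x)=\lambda\psi(Y_i)L_x(X_i)$. Let $c=1$ under (A.5)(a) and $c=\infty$ under (A.5)(b). For every real $t$,

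$$
e^{t\wedge c}\le1+t+t^2e^{|t|\wedge c}.
$$

This is Taylor's formula when $t\le c$. When $t>c=1$, it follows from $e<3$.

By (A.5), there is a constant $B_1$ such that $\mathbb E\big(\psi(Y_i)^2e^{|\zeta_i(x)|\wedge c}\mid\mathcal S_{i-1}\big)\le B_1$ on $\{X_i\in U\}$. In case (b) this uses $\lambda|L_x|\le a/2$. Conditioning on $\mathcal S_{i-1}$, using (A.4), and then conditioning on $\mathcal G_{i-1}$, we get

$$
\mathbb E_{i-1}e^{\zeta_i(x)\wedge c}\le1+\int\phi_xf_i,\qquad\text{where}\quad \phi_x=\lambda mL_x+B_1\lambda^2L_x^2 .
$$

Apply Markov's inequality to the conclusions of Lemmas 1 and 2. For any $\kappa>0$, with probability at least $1-2n^{-\kappa}$,

$$
\begin{aligned}
\sum_{i=1}^n\big(\zeta_i(x)\wedge c\big)&\le\sum_{i=1}^n\int\phi_xf_i+\kappa\log n\\
&\le n\int\phi_xf+\Big(\int\phi_x^2\Big)\sum_{i=1}^nZ_i+2\kappa\log n .
\end{aligned}\tag{3}
$$

Since $f$ and $m$ are bounded on $U$ and $n\lambda^2h=\log n$,

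$$
n\int\phi_xf\le\lambda\,\mathbb ET_n(x)+C\log n,\qquad \int\phi_x^2\le C\,\frac{\log n}n .\tag{4}
$$

*Step 2: a grid.* Choose $J_n\subset J$ with at most $Cn^{1+p/\gamma}$ points, such that every point of $J$ is within $bn^{-1/\gamma}$ of $J_n$. Take $\kappa=3+p/\gamma$. By the Borel–Cantelli lemma, almost surely (3) holds on all of $J_n$ for all large $n$.

The ergodic theorem gives $\sum_{i\le n}Z_i\le Cn$ eventually. It also shows that the clipping at $c$ is eventually inactive, because in case (a)

$$
\sup_{x\in J}\max_{i\le n}|\zeta_i(x)|\le C\lambda\Big(\sum_{i=1}^n|\psi(Y_i)|^\nu\mathbf 1_U(X_i)\Big)^{1/\nu}=O_{a.s.}(\lambda n^{1/\nu})\to0 .
$$

So the left side of (3) equals $\lambda T_n(x)$. By (4), almost surely for all large $n$,

$$
\max_{J_n}\,(T_n-\mathbb ET_n)\le C\,\frac{\log n}\lambda=C\sqrt{nh\log n}.
$$

Replacing $\psi$ by $-\psi$ gives the same bound for $\mathbb ET_n-T_n$.

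*Step 3: all of $J$.* If $x,x'\in J$ and $|x-x'|\le bn^{-1/\gamma}$, then (A.1) gives $|L_x-L_{x'}|\le Cn^{-1}\mathbf 1_U$. Passing from $x$ to the nearest grid point therefore changes $T_n-\mathbb ET_n$ by at most

$$
\frac Cn\sum_{i=1}^n|\psi(Y_i)|\mathbf 1_U(X_i)+C\,\mathbb E\big[|\psi(Y_0)|\mathbf 1_U(X_0)\big].
$$

This is eventually bounded by a constant, by the ergodic theorem. Dividing by $nh^{1+|s|/p}$ gives (2). □

**Remark 1** For density derivatives ($\psi\equiv1$), the series in (A.3) may instead be formed with $D^sf_k$, as in BCD but without the square. For this, suppose that $f_i$ is of class $C^{|s|}$, and that $f_i$ and $|D^sf_i|$ are bounded on $U$ by a constant. Integration by parts gives

$$
\int\phi_xf_i\le\int\tilde\phi_x\,D^sf_i+C\lambda^2h,\qquad \tilde\phi_x=\lambda b^{|s|}K\Big(\frac{x-\cdot}b\Big).
$$

The proof of Lemma 2 applies unchanged to the field $D^sf_i$ and the function $\tilde\phi_x$. Since $n\,\mathbb E\int\tilde\phi_xD^sf_i=\lambda\,\mathbb ET_n(x)$ and $\int\tilde\phi_x^2\le C\log n/n$, Steps 2 and 3 go through as before.

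### 6.2 Proof of Theorem 2

For large $n$ and $x\in J$, a change of variable and integration by parts give

$$
\mathbb ED^sr_n(\psi;x)=\int K(v)\,D^sr(\psi;x-bv)\,dv .
$$

Expand $D^sr(\psi;\cdot)$ about $x$ by Taylor's formula. The terms of orders $1,\dots,\ell-1$ integrate to zero, and the remainder is $O(b^\ell)=O(h_n^{\ell/p})$ uniformly on $J$. The result now follows from Theorem 1. □
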